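# Convergence of the SART beyond the Interval (0, 2): Exact Limits and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The simultaneous algebraic reconstruction technique (SART) converges to a weighted least squares solution on every non-negative imaging system without zero rows or columns, provided that its relaxation parameter lies in $(0,2)$. In this paper, the exact gain available from larger, varying parameters is determined. Given $\Omega>2$, a periodic sequence in $(0,\Omega]$ that has a prescribed positive mean and preserves convergence on all such systems exists if and only if that mean is below an explicit number $m(\Omega)$. For large $\Omega$, this number is about $1.81\sqrt\Omega$. Under the bound $\Omega(k+1)^\gamma$ on the $k$-th parameter, where $0\le\gamma<2$, a single sequence is constructed for which the SART keeps its limit. Its excess squared residual after $k$ steps is at most $(1+o(1))/(2e\,m\,k^{1+\gamma/2})$ times the squared initial distance to the limit, with $m$ explicit. This worst-case constant is optimal among predetermined sequences and, for $\gamma=0$, among data-dependent rules as well.

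## 1 Introduction

Iterative reconstruction in computed tomography (CT) requires a projection and a back-projection at every step, so its cost is governed by the number of steps. The SART [1] is a standard method of this kind. Its relaxation parameter can be changed from step to step with no additional computation or storage.

Jiang and Wang [2] proved that the fully simultaneous SART converges for every constant parameter in $(0,2)$, and identified the limit. Variable parameters in this interval were treated in [3, 4]. Qu, Wang and Jiang [5] characterized convergence for a given matrix through its singular values. It is classical that Chebyshev parameters, which leave $(0,2)$, accelerate such iterations when the spectral interval or the stopping index is prescribed [6, 7]. Momentum also gives acceleration, but changes the iteration [8].

Long steps have recently been studied for gradient descent, of which the SART is a quadratic instance. Unbounded steps are necessary for an error $o(1/k)$ [9]. On general smooth convex functions, the best exponent valid at every iterate is about $1.119$ for predetermined non-negative steps [10, 11]. The closest result to ours is due to Tsai, Fatkhullin, Zhang and He [12, Lemmas 2.1 and 2.3]. For quadratics, they bound the worst-case error below in terms of the sum of the steps. They also show that, if this error stays bounded, $k$ steps of size at most $\Omega$ have sum $O(k\sqrt\Omega+\Omega\log k)$. Related Markov inequalities appear in [13]. These estimates give orders of magnitude. To our knowledge, neither the exact threshold that replaces the number 2 nor the optimal constant for growing parameters has been found.

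We determine both by logarithmic potential theory, which was applied to random steps for strongly convex problems in [14]. Our basic measure is a balayage of the type familiar from incomplete polynomials [15]. Its scaling limit as $\Omega\to\infty$ occurs in a different extremal problem, solved by Eremenko and Yuditskii [16].

In § 2, we fix the notation and define the constants. In § 3, we establish the properties of the SART with bounded parameters, including the exact threshold. In § 4, we treat growing parameters and prove the main theorem.

## 2 Preliminaries

Consider $Ax=b$, where $A$ is an $M\times N$ matrix with row sums $A_{i,+}$ and column sums $A_{+,j}$. We keep the assumptions of [2]:

- all entries of $A$ are non-negative;
- all row sums and column sums are positive.

A *system* consists of such a matrix, arbitrary data $b$, and an arbitrary initial image $x^{(0)}$. Let $V=\operatorname{diag}(A_{+,j})$ and $W=\operatorname{diag}(1/A_{i,+})$, with induced norms $\|\cdot\|_V$ and $\|\cdot\|_W$. The SART with parameters $\omega_k>0$ is
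$$x^{(k+1)}=x^{(k)}+\omega_kV^{-1}A^{\rm tr}W(b-Ax^{(k)}).\tag{1}$$
Let $L(x)=\|b-Ax\|_W^2$, let $L_*$ be its minimum, and let $x^*$ be the minimizer of least $V$-norm. With $P$ the $V$-orthogonal projection onto the null space $N(A)$, the limit found in [2] is
$$x^\infty=P[x^{(0)}]+x^*.$$
We define
$$r_k(\lambda)=\prod_{j<k}(1-\omega_j\lambda),\qquad \tau_k=\sum_{j<k}\omega_j,\qquad E_k=\max_{0\le\lambda\le1}\lambda r_k(\lambda)^2.$$

The operator $B=V^{-1}A^{\rm tr}WA$ is $V$-self-adjoint and has null space $N(A)$. Convexity of the square gives $\|Ax\|_W\le\|x\|_V$, so its spectrum lies in $[0,1]$. The normal equation gives $x^{(k)}-x^\infty=r_k(B)(x^{(0)}-x^\infty)$, and $x^{(0)}-x^\infty$ is $V$-orthogonal to $N(A)$. Expanding it in $V$-orthonormal eigenvectors, with coefficients $c_l$ and eigenvalues $\lambda_l\in(0,1]$, we obtain
$$\|x^{(k)}-x^\infty\|_V^2=\sum_lc_l^2r_k(\lambda_l)^2,\qquad L(x^{(k)})-L_*=\sum_lc_l^2\lambda_lr_k(\lambda_l)^2.\tag{2}$$
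Every finite list $(\lambda_l,c_l)$ occurs. Indeed, take $b=0$ and form $A$ and $x^{(0)}$ from the diagonal blocks and vectors
$$\frac12\begin{pmatrix}1+\sqrt{\lambda_l}&1-\sqrt{\lambda_l}\\1-\sqrt{\lambda_l}&1+\sqrt{\lambda_l}\end{pmatrix},\qquad \frac{c_l}{\sqrt2}\begin{pmatrix}1\\-1\end{pmatrix}.$$
Thus, for predetermined parameters, $E_k$ is the least constant such that
$$L(x^{(k)})-L_*\le E_k\|x^{(0)}-x^\infty\|_V^2$$
on every system. We call a sequence *universal* if $x^{(k)}\to x^\infty$ on every system. Equivalently, $r_k(\lambda)\to0$ for each $\lambda\in(0,1]$.

**The constant for bounded parameters.** For $\Omega>2$, let $(u_\Omega,v_\Omega)$ be the positive solution of
$$u\coth u=v\tanh v,\qquad \Omega=1+\frac{\cosh^2v}{\sinh^2u},\qquad\text{and set}\qquad m(\Omega)=\Omega\tanh u_\Omega.\tag{3}$$
There is exactly one solution. Along the curve given by the second equation, $dv/du=\coth u\coth v$, so $v\tanh v-u\coth u$ is strictly increasing. It is negative at $v=0$ and tends to $\frac12\log(\Omega-1)>0$.

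Numerically, $m(10)\approx5.50$ and $m(100)\approx18.03$. As $\Omega\to\infty$, we have $u_\Omega\to0$, and therefore
$$m(\Omega)\sim\kappa_0\sqrt\Omega,\qquad \kappa_0=\cosh v_0\approx1.8102,\qquad v_0\tanh v_0=1.$$

**The constant for growing parameters.** For $0<\gamma<2$, put $\beta=2/\gamma-1>0$. Let $v_\gamma$ be the positive root of
$$\int_0^{v}(s\tanh s-1)\cosh^\beta s\,ds=0,\qquad\text{and set}\qquad \kappa_\gamma=\frac2{2+\gamma}\Big(\frac1{\cosh v_\gamma}+\frac{\sinh v_\gamma}{v_\gamma}\Big).\tag{4}$$
The integrand changes sign once and tends to $+\infty$. Hence the root exists, is unique, and satisfies $v_\gamma\tanh v_\gamma>1$. For example, $\kappa_1\approx1.348$.

For a positive measure $\nu$ with compact support in $[1,\infty)$, we write
$$U_\nu(\lambda)=\int\log|1-\omega\lambda|\,d\nu(\omega).$$

## 3 Properties of the SART

**Lemma 3.1.** *Let $\Lambda\ge1$ and $\omega_0,\dots,\omega_{k-1}\in(0,\Lambda]$.*

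*(a) On $[0,1/\Lambda]$, we have $0\le r_k(\lambda)\le e^{-\tau_k\lambda}$ and $\lambda r_k(\lambda)^2\le1/(2e\tau_k)$.*

*(b) If $\tau_k\le\tau$ and $\lambda=1/(2\tau+\Lambda)$, then $\lambda r_k(\lambda)^2\ge1/(e(2\tau+\Lambda))$.*

*(c) If $\omega_a\le\dots\le\omega_{k-1}$, then $|r_j|\le\max(|r_a|,|r_k|)$ on $[0,1]$ for $a\le j\le k$.*

*Proof.* Part (a) follows from $1-t\le e^{-t}$. For (b), concavity of the logarithm gives $1-\omega_j\lambda\ge(1-\Lambda\lambda)^{\omega_j/\Lambda}$. Hence $r_k(\lambda)^2\ge(1+\Lambda/(2\tau))^{-2\tau/\Lambda}\ge1/e$. For (c), note that $|1-\omega\lambda|\le1$ exactly when $\omega\lambda\le2$. Thus all factors of modulus at most one precede the others. □

The next two propositions use the following coordinates. Given $u>0$, set
$$\Delta=\sinh^{-2}u,\qquad D=1+\Delta,\qquad w(\psi)=1+\tfrac\Delta2(1+\cos\psi)\in[1,D].$$
Define $s_u(\omega)>0$ by $\omega=1+\Delta\cosh^2s_u(\omega)$ if $\omega>D$, and put $s_u(\omega)=0$ otherwise.

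Every real $\omega$ can be written as $1+\frac\Delta2+\frac\Delta4(\zeta+\zeta^{-1})$ with $|\zeta|\le1$. We call $\zeta$ its coordinate. There are three cases:

- $\zeta=e^{-2s_u(\omega)}$ if $\omega>D$;
- $|\zeta|=1$ if $1\le\omega\le D$;
- $\zeta=-e^{-2y}$ if $\omega=1-\Delta\sinh^2y$ with $y>0$. In particular, $\omega=0$ corresponds to $y=u$.

Factoring $\zeta+\zeta^{-1}-2\cos\psi$ gives, in $L^2(0,\pi)$,
$$\log|\omega-w(\psi)|=\log\frac\Delta4-\log|\zeta|-2\sum_{n\ge1}\frac{\operatorname{Re}\zeta^n}{n}\cos n\psi.\tag{5}$$
Finally, put
$$\varphi_q(s)=qs-\sinh s\cosh s,\qquad q_v=\frac{\sinh v\cosh v}{v},\qquad G(u,q)=\coth u+\frac{qu}{\sinh^2u}.$$

**Proposition 3.2.** *Let $u>0$ and $q\ge1$. There is a non-zero, finite, absolutely continuous positive measure $\sigma$ on $[1/D,1]$ such that, for all parameters,*
$$\tau_k+\Delta\sum_{j<k}\varphi_q(s_u(\omega_j))\le kG(u,q)+\int\log|r_k|\,d\sigma.\tag{6}$$
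*If $q=q_v$ and all $\omega_j\le1+\Delta\cosh^2v$, the sum on the left is non-negative.*

*Proof.* Let $\sigma$ be the image of $\frac\Delta{2\pi}(q-\cos\psi)\,d\psi$ on $[0,\pi]$ under $\lambda=1/w(\psi)$. By (5),
$$h(\omega):=\int\log|\omega-1/\lambda|\,d\sigma(\lambda)=\frac{q\Delta}2\Big(\log\frac\Delta4-\log|\zeta|\Big)+\frac\Delta2\operatorname{Re}\zeta.$$
Substituting the three forms of $\zeta$, we find, with one constant $h_0$,
$$h(\omega)=h_0+\omega+\begin{cases}\Delta\varphi_q(s_u(\omega)),&\omega\ge1,\\ \Delta(qy+\sinh y\cosh y),&\omega<1.\end{cases}$$
In particular, $h(0)=h_0+G(u,q)$. Therefore
$$\int\log|1-\omega\lambda|\,d\sigma=h(\omega)-h(0)\ge\omega+\Delta\varphi_q(s_u(\omega))-G(u,q).$$
Summation proves (6). The last assertion holds because $\varphi_{q_v}$ is concave on $[0,v]$ and vanishes at both ends. □

We next construct matching distributions of parameters. Write
$$\ell(s,v)=\log\left|\frac{\sinh(s+v)}{\sinh(s-v)}\right|.$$
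Then $\ell(s,v)=2\operatorname{artanh}(\tanh s/\tanh v)$ for $0\le s<v$, and $\ell(s,v)>2v$ for $s>v>0$.

**Proposition 3.3.** *Let $u,v>0$ satisfy $u\coth u\le v\tanh v$, and let $\Lambda=1+\Delta\cosh^2v$. There is a probability measure $\mu_{u,v}$ on $[1,\Lambda]$ with mean $G(u,q_v)$ such that, for $0<\lambda\le1$ and $s=s_u(1/\lambda)$,*
$$U_{\mu_{u,v}}(\lambda)=2\operatorname{artanh}(\tanh u\tanh s)-\frac uv\,\ell(s,v).\tag{7}$$
*For $(u,v)=(u_\Omega,v_\Omega)$, the mean is $m(\Omega)$ and $U_{\mu_{u,v}}\le0$ on $[0,1]$.*

*Proof.* For $-1<a<1$, let $K_a(\psi)=1+2\sum_{n\ge1}a^n\cos n\psi$ be the Poisson kernel. Let $\rho_a$ be the image of $K_a\,d\psi/\pi$ on $[0,\pi]$ under $w$. Put $p=u/v$, $a_0=-e^{-2u}$, $a_1=e^{-2v}$, and
$$\mu_{u,v}=p\,\delta_\Lambda+\rho_{a_0}-p\,\rho_{a_1}.$$
This measure has mass one. It is positive because
$$K_{a_0}\ge\tanh u\ge p\coth v\ge pK_{a_1}.$$
The mean of $\rho_a$ is $1+\frac\Delta2(1+a)$. This equals $\coth u$ for $a=a_0$ and $\Lambda-\Delta\sinh v\cosh v$ for $a=a_1$. Hence $\mu_{u,v}$ has mean $G(u,q_v)$.

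Let $X=1/\lambda$ have coordinate $\zeta$, and let $X_a$ be the point with coordinate $a\ne0$. By (5),
$$\int\log|X-\omega|\,d\rho_a=\log\frac{\Delta}{4|\zeta|}+2\log|1-a\zeta|=\log|X-X_a|+\log|a|+\log\left|\frac{1-a\zeta}{\zeta-a}\right|,$$
where the last expression is extended by continuity at $X=X_a$. Since $X_{a_0}=0$, $X_{a_1}=\Lambda$ and $pv=u$, we obtain
$$U_{\mu_{u,v}}(\lambda)=\log\left|\frac{1-a_0\zeta}{\zeta-a_0}\right|-p\log\left|\frac{1-a_1\zeta}{\zeta-a_1}\right|.$$
This vanishes for $|\zeta|=1$ and gives (7) for $\zeta=e^{-2s}$.

Now assume (3). Then $p=\tanh u\tanh v<1$, and
$$G(u,q_v)=\frac{\cosh^2u+\sinh^2v}{\sinh u\cosh u}=\Omega\tanh u.$$
For $s<v$, put $y=\tanh s/\tanh v$. The right side of (7) becomes $2[\operatorname{artanh}(py)-p\operatorname{artanh}y]$, which is non-positive by convexity. For $s\ge v$, it is less than $2u-2pv=0$. □

Taking $u=u_\Omega$ and $q=q_{v_\Omega}$ in Proposition 3.2, we obtain a measure $\sigma_\Omega$ on $[1/\Omega,1]$ such that
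$$\tau_k\le k\,m(\Omega)+\int\log|r_k|\,d\sigma_\Omega\qquad\text{whenever all }\omega_j\in(0,\Omega].\tag{8}$$

To pass from measures to parameters, we use quantiles. If $\nu$ has integer mass $n$, put $Q(t)=\min\{\omega:\nu([1,\omega])\ge t\}$ for $0<t\le n$. We call $Q(1),\dots,Q(n)$ the *quantiles* of $\nu$. The following lemma combines the standard arguments of Koksma and Bernstein–Walsh.

**Lemma 3.4.** *Let $\nu_1,\dots,\nu_i$ be positive measures on $[1,\Lambda]$ with positive integer masses. Suppose that their sum $\nu$ has mass $n$ and satisfies $U_\nu\le H$ on $[0,1]$. Then the quantiles of $\nu_1,\dots,\nu_i$ have total sum at least $\int\omega\,d\nu$. The product $r$ of their factors $1-\omega\lambda$ satisfies*
$$\log|r|\le H+C_0\,i\log(2n\Lambda)\quad\text{on }[0,1],$$
*where $C_0$ is an absolute constant.*

*Proof.* Each quantile function is non-decreasing and carries Lebesgue measure to the corresponding $\nu_l$. This proves the first assertion.

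Fix $\lambda\in[0,1]$, and put $\xi=\lambda+\sqrt{-1}\,n^{-2}$ and $f(\omega)=\log|1-\omega\xi|$. Then $f(\omega)\ge\log|1-\omega\lambda|$. On $[1,\Lambda]$, the function $f$ has at most two monotone pieces and takes values in $[\log n^{-2},\log3\Lambda]$. Its variation is therefore at most $2\log(3\Lambda n^2)$. Comparing $f(Q(j))$ with $\int_{j-1}^jf(Q(t))\,dt$ for each measure gives
$$\log|r(\lambda)|\le U_\nu(\xi)+2i\log(3\Lambda n^2).$$

Let $g$ be the Green function of $\mathbf C\setminus[0,1]$ with pole at infinity. The function $U_\nu-ng$ is harmonic off $[0,1]$, including at infinity. By upper semicontinuity, its upper limits on $[0,1]$ are at most $H$. Thus $U_\nu(\xi)\le H+ng(\xi)$. Finally, $g(\xi)\le C\operatorname{dist}(\xi,[0,1])^{1/2}=C/n$ with an absolute constant $C$. □

We also use the classical *Chebyshev parameters* of order $d$ for $\Lambda>1$ [6]. They are the reciprocals of the zeros of the degree-$d$ Chebyshev polynomial of $[1/\Lambda,1]$, and they lie in $[1,\Lambda]$. The product of their factors has modulus at most one on $[0,1]$, and at most
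$$2\exp(-2d/\sqrt\Lambda)\quad\text{on }[1/\Lambda,1].\tag{9}$$

**Proposition 3.5.** *Let $\Omega>2$, $m=m(\Omega)$ and $k\ge1$.*

*(a) There is one system, with $\|x^{(0)}-x^\infty\|_V=1$, on which every choice of $\omega_0,\dots,\omega_{k-1}\in(0,\Omega]$ gives*
$$L(x^{(k)})-L_*\ge\frac1{2emk+4\Omega}.$$

*(b) Let $d=\lceil C_1\sqrt\Omega\log(k\Omega)\rceil$, where $C_1$ is a suitable absolute constant. If $k>d$, there are $k$ parameters in $[1,\Omega]$ such that $|r_k|<1$ on $(0,1]$ and*
$$\tau_k\ge m(k-d),\qquad E_k\le\frac1{2em(k-d)}.$$

*Proof.* (a) Normalize $\sigma_\Omega$ to a probability measure $\bar\sigma$. Its Gauss quadrature with $k+1$ nodes has positive weights and integrates $\lambda r_k^2$ exactly. In (2), use these nodes, with $c_l^2$ equal to $\varepsilon$ times their weights. Add the node $1/(2mk+\Omega)$ with weight $1-\varepsilon$.

If $\tau_k\le mk$, Lemma 3.1(b) bounds the error below by $(1-\varepsilon)/(e(2mk+\Omega))$. If $\tau_k>mk$, then $\int\log|r_k|\,d\bar\sigma>0$ by (8). Jensen's inequality then bounds the error below by
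$$\varepsilon\int\lambda r_k^2\,d\bar\sigma\ge\varepsilon/\Omega.$$
For $\varepsilon=\Omega/(2emk+(e+1)\Omega)$, both bounds equal $1/(2emk+(e+1)\Omega)$.

(b) Use the quantiles of $(k-d)\mu_{u_\Omega,v_\Omega}$ and the Chebyshev parameters of order $d$ for $\Omega$. Proposition 3.3 and Lemma 3.4 give the bound on $\tau_k$. Together with (9), they give $|r_k|\le1/(2ek\Omega)$ on $[1/\Omega,1]$ if $C_1$ is large enough. Since $m<\Omega$, this suffices on that interval. Lemma 3.1(a) covers $[0,1/\Omega]$. □

The exact replacement for the interval $(0,2)$ now follows.

**Corollary 3.6.** *Let $\Omega>2$. Every universal sequence in $(0,\Omega]$ satisfies $\limsup\tau_k/k\le m(\Omega)$. A periodic universal sequence in $(0,\Omega]$ with mean $\bar\omega$ exists if and only if*
$$0<\bar\omega<m(\Omega).$$
*With such a periodic sequence, the SART converges linearly on each system.*

*Proof.* The functions $k^{-1}\log|r_k|$ are bounded above by $\log\Omega$ on $[0,1]$. For a universal sequence, their upper limit is non-positive. The first assertion follows from (8) and Fatou's lemma.

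A sequence of period $k$ is universal exactly when $|r_k|<1$ on $(0,1]$. In that case (2) gives linear convergence, and (8) gives $\bar\omega<m(\Omega)$.

Conversely, let $0<\bar\omega<m(\Omega)$. For large $k$, the parameters of Proposition 3.5(b) have mean at least $\bar\omega$. Multiply them by the number $\theta\in(0,1]$ that makes the mean equal to $\bar\omega$, and repeat them periodically. The polynomial of one period is $r_k(\theta\lambda)$, whose modulus is less than one on $(0,1]$. □

## 4 Convergence of the SART

We now let the bound on the parameters grow. In this section, the positive constants $C$ and $c$ do not depend on $\lambda$, on the time, or on the iteration index.

Until the main theorem, fix $0<\gamma<2$ and $\Omega>2$, and write $v=v_\gamma$ and $m=\kappa_\gamma\sqrt\Omega$. Integration by parts in (4) gives
$$I:=\int_0^v\cosh^\beta s\,ds=\int_0^vs\tanh s\cosh^\beta s\,ds=\frac{v\cosh^\beta v}{\beta+1}.\tag{10}$$
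For $t>0$, define $u(t)$ and $\Delta(t)$ by
$$\Delta(t)=\sinh^{-2}u(t)=\frac{\Omega t^\gamma}{\cosh^2v},$$
and put $D(t)=1+\Delta(t)$ and $\Lambda(t)=1+\Omega t^\gamma$. For fixed $q$,
$$G(u(t),q)\sim\frac{1+q}{\cosh v}\sqrt\Omega\,t^{\gamma/2}\qquad(t\to\infty).\tag{11}$$
For $X>1$, define $t_X$ by $D(t_X)=X$. Then
$$\cosh s_{u(t)}(X)=\max\{1,(t_X/t)^{\gamma/2}\}.\tag{12}$$

In the first proposition, the individual potentials need not be non-positive. Their positive parts are offset by the contributions of earlier times.

**Proposition 4.1.** *There are probability measures $\mu_t$ on $[1,\Lambda(t)]$ and a number $0<\delta<1-\gamma/2$ such that*
$$\int_0^T\!\!\int\omega\,d\mu_t\,dt\sim mT^{1+\gamma/2}\quad(T\to\infty),\qquad \int_0^TU_{\mu_t}(\lambda)\,dt\le CT^\delta\quad(T>0,\ 0\le\lambda\le1).\tag{13}$$

*Proof.* Since $v\tanh v>1$, there is $t_0\ge1$ such that Proposition 3.3 applies to $(u(t),v)$ for $t>t_0$. Put $\mu_t=\mu_{u(t),v}$ for $t>t_0$, and $\mu_t=\delta_1$ otherwise. The first assertion follows from (4) and (11).

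Let $F(s)=2\tanh s-\ell(s,v)/v$. We claim that
$$\int_{s_0}^\infty F(s)\frac{\sinh s}{\cosh^{\beta+1}s}\,ds\le0\qquad\text{for all }s_0\ge0.\tag{14}$$
On $[0,v)$, $F$ is a concave function of $\tanh s$ that vanishes at zero. On $(v,\infty)$, it is negative. Hence $F$ is non-negative on an initial interval and non-positive afterwards. It suffices to show that the integral vanishes for $s_0=0$.

Put $J=\int_0^\infty\cosh^{-\beta}s\,ds$. Integration by parts gives
$$\int_0^\infty2\tanh s\,\frac{\sinh s}{\cosh^{\beta+1}s}\,ds=\frac{2J}{\beta+1}.$$
For the other term, consider the curve $\cosh s=z\cosh y$, with $z\ne1$ fixed. Along it, $ds/dy=\tanh y/\tanh s$, and
$$\frac d{dy}\ell(s,y)=\coth(s+y)\Big(\frac{ds}{dy}+1\Big)-\coth(s-y)\Big(\frac{ds}{dy}-1\Big)=2\coth s.$$
The curve starts on $s=0$ or $y=0$, where $\ell=0$. Substituting $z=\cosh s/\cosh v$ and using Tonelli's theorem and (10), we obtain
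$$\begin{aligned}\int_0^\infty\ell(s,v)\frac{\sinh s}{\cosh^{\beta+1}s}\,ds&=\frac1{\cosh^\beta v}\int_0^v\int_{1/\cosh y}^\infty\frac{2\coth s}{z^{\beta+1}}\,dz\,dy\\&=\frac{2JI}{\cosh^\beta v}=\frac{2Jv}{\beta+1}.\end{aligned}$$
This proves (14).

The potentials are non-positive at $\lambda=0$ and $\lambda=1$. Fix $0<\lambda<1$, and put $X=1/\lambda$ and $s(t)=s_{u(t)}(X)$. Let $\tilde u(t)=u(t)$ for $t>t_0$, and $\tilde u(t)=0$ otherwise. By convexity, $\operatorname{artanh}(\tanh u\tanh s)\le u\tanh s$. Hence (7) gives, for almost every $t$,
$$U_{\mu_t}(\lambda)\le\tilde u(t)F(s(t)).$$

Choose $\delta$ with $\max(0,1-3\gamma/2)<\delta<1-\gamma/2$. Since $\sinh u(t)=at^{-\gamma/2}$ with $a=\cosh v/\sqrt\Omega$, we have
$$|\tilde u(t)-at^{-\gamma/2}|\le Ct^{\delta-1}\qquad(t>0).$$
By (12), $\int_0^Tt^{-\gamma/2}F(s(t))\,dt$ is a positive multiple of the integral (14) with $s_0=s(T)$. It is therefore non-positive.

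Also by (12), $F(s(t))=f(t/t_X)$ for a function $f$ independent of $X$. This function vanishes on $[1,\infty)$ and is bounded apart from one logarithmic singularity inside $(0,1)$. Thus $\int_0^Yy^{\delta-1}|f(y)|\,dy\le CY^\delta$ for all $Y>0$. Rescaling gives
$$\int_0^Tt^{\delta-1}|F(s(t))|\,dt\le CT^\delta,$$
and (13) follows. □

The matching lower bound comes from averaging (6) over all stopping times.

**Proposition 4.2.** *If $0<\omega_j\le\Omega(j+1)^\gamma$ for all $j$, then*
$$\limsup_{k\to\infty}k^{1+\gamma/2}E_k\ge\frac1{2em}.$$

*Proof.* Define $q$ by $1+q=\frac{\beta+1}{\beta+2}(1+q_v)$. Since $\frac{\beta+1}{\beta+2}=\frac2{2+\gamma}$, formula (11) gives $G(u(t),q)\sim mt^{\gamma/2}$. By (10) and integration by parts,
$$\int_0^v\cosh^{\beta+2}s\,ds=\frac{\cosh^{\beta+1}v\sinh v+(\beta+1)I}{\beta+2}=(1+q)I.$$
Using (10) again, we obtain $\int_0^v\varphi_q(s)\cosh^{\beta-1}s\sinh s\,ds=0$. This forces $q>1$, because otherwise $\varphi_q<0$ on $(0,v]$. As $\varphi_q$ is concave and vanishes at zero,
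$$\int_0^y\varphi_q(s)\cosh^{\beta-1}s\sinh s\,ds\ge0\qquad(0\le y\le v).\tag{15}$$

Suppose that the assertion fails. Then $E_k\le1/(2em'k^{1+\gamma/2})$ for some $m'>m$ and all large $k$. Lemma 3.1(b), with $\Lambda=\Omega k^\gamma$, gives
$$\tau_k\ge(m'-o(1))k^{1+\gamma/2}.$$
For large real $t$ and $k=\lfloor t\rfloor$, we have $r_k^2\le D(t)E_k\le1$ on $[1/D(t),1]$. Hence the integral in (6), with $u=u(t)$, is non-positive.

Applying Proposition 3.2 with $q_v$ gives
$$\tau_{\lfloor t\rfloor}\le Ct^{1+\gamma/2}.\tag{16}$$
Applying it with $q$, and writing $\Phi_j(t)=\Delta(t)\varphi_q(s_{u(t)}(\omega_j))$, gives for large $t$
$$\sum_{j+1\le t}\Phi_j(t)\le-ct^{1+\gamma/2}.$$
Consequently, as $T\to\infty$,
$$S(T):=\sum_{j+1\le T}\int_{j+1}^Tt^{-2-\gamma/2}\Phi_j(t)\,dt\le C-c\log T\longrightarrow-\infty.\tag{17}$$

On the other hand, $s_{u(t)}(\omega_j)\le v$ for $t\ge j+1$. In particular, $|\Phi_j(t)|\le Ct^\gamma$ there. Either $\Phi_j$ vanishes identically, or the substitution (12) turns
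$$\int_{j+1}^\infty t^{-2-\gamma/2}\Phi_j(t)\,dt$$
into a positive multiple of an integral (15). In both cases this integral is non-negative.

Truncating it at $T\ge j+1$ changes it by at most $CT^{-1+\gamma/2}$, and does not change it unless $\omega_j>D(T)$. By (16), at most $\tau_{\lfloor T\rfloor}/D(T)\le CT^{1-\gamma/2}$ of the indices in (17) have this property. Hence $S(T)\ge-C$, which contradicts (17). □

We can now prove the main theorem.

**Theorem 4.3.** *Let $\Omega>2$ and $0\le\gamma<2$. Put $m=m(\Omega)$ if $\gamma=0$, and $m=\kappa_\gamma\sqrt\Omega$ otherwise.*

*(a) There are parameters $1\le\omega_k\le\Omega(k+1)^\gamma$ and numbers $\varepsilon_k\to0$, depending only on $\Omega$ and $\gamma$, with the following property. On every system, the SART (1) converges to $x^\infty=P[x^{(0)}]+x^*$, and for every $k\ge1$,*
$$\|x^{(k)}-x^\infty\|_V\le\|x^{(0)}-x^\infty\|_V,$$
$$L(x^{(k)})-L_*\le\frac{1+\varepsilon_k}{2e\,m\,k^{1+\gamma/2}}\,\|x^{(0)}-x^\infty\|_V^2.\tag{18}$$

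*(b) No predetermined sequence with $0<\omega_k\le\Omega(k+1)^\gamma$ satisfies (18) on every system with a larger constant in place of $m$. If $\gamma=0$, the same holds for every rule that selects $\omega_k\in(0,\Omega]$ from the system and the iterates.*

*Proof.* Part (b) follows from Proposition 4.2 and Proposition 3.5(a).

For (a), use the measures of Proposition 4.1 if $\gamma>0$. If $\gamma=0$, put $\mu_t=\mu_{u_\Omega,v_\Omega}$, $\Lambda(t)=\Omega$ and $\delta=1/2$. Then (13) holds in both cases. Choose an integer $\eta$ so large that
$$\eta(1-\gamma/2)-3/2>\max(\eta\delta,2),$$
and also $\eta\gamma\ge1$ if $\gamma>0$. Put $t_i=i^\eta$ for $i\ge0$, discarding the earlier meaning of $t_0$. For $i\ge1$, put
$$n_i=t_i-t_{i-1},\qquad d_i=\lceil n_i/\sqrt i\,\rceil,\qquad\Lambda_i=\Lambda(t_i).$$

The sequence begins with $k_0$ parameters equal to one, where $k_0$ is chosen below. These are followed by blocks $i=1,2,\dots$. Block $i$ consists of the $n_i$ quantiles of $\int_{t_{i-1}}^{t_i}\mu_t\,dt$ and the Chebyshev parameters of order $d_i$ for $\Lambda_i$, all arranged in non-decreasing order. It is completed after
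$$k_i=k_0+t_i+\sum_{l\le i}d_l$$
steps. Since $d_i\asymp i^{\eta-3/2}$, we have $k_{i-1}\sim k_i\sim t_i$.

We first check the bound on the parameters, which is immediate if $\gamma=0$. Let $\gamma>0$. Since $n_i\asymp i^{\eta-1}$ and $\sum_{l<i}d_l\asymp i^{\eta-1/2}$, we have $k_{i-1}\ge t_i(1+ci^{-1/2})$ for large $i$, whatever the value of $k_0$. As $\eta\gamma\ge1$, it follows that
$$\Omega k_{i-1}^\gamma\ge1+\Omega t_i^\gamma=\Lambda_i$$
for large $i$. A large $k_0$ ensures this inequality for the finitely many remaining blocks.

Next, apply Lemma 3.4 to the quantiles of the first $i$ blocks, using (13). Apply (9) to the Chebyshev parameters of block $i$. The initial factors and the earlier Chebyshev products have modulus at most one on $[0,1]$. Thus, on $[1/\Lambda_i,1]$,
$$\log|r_{k_i}|\le Ci^{\eta\delta}+Ci\log(i+1)-c\,i^{\eta(1-\gamma/2)-3/2}\le-i$$
for all $i\ge i_0$, where $i_0$ is independent of $k_0$. With Lemma 3.1(a), this gives
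$$|r_{k_i}(\lambda)|\le\max\{e^{-\lambda\tau_{k_i}},e^{-i}\}\qquad(0\le\lambda\le1,\ i\ge i_0).\tag{19}$$

For $i<i_0$, all factors of $r_{k_i}$ lie in $[0,1]$ when $\lambda\le1/\Lambda_{i_0}$. On the rest of $[0,1]$, the factor $(1-\lambda)^{k_0}$ makes $|r_{k_i}|\le1$ once $k_0$ is large. Fix such a $k_0$. Lemma 3.1(c) now gives $|r_k|\le1$ on $[0,1]$ for every $k$.

Finally, let $k_i\le k\le k_{i+1}$ with $i\ge i_0$. By Lemma 3.1(c), the right side of (19) also bounds $|r_k|$. By Lemma 3.4 and (13),
$$\tau_{k_i}\ge(1-o(1))\,m\,k^{1+\gamma/2},\qquad i\sim k^{1/\eta}.$$
Hence $r_k(\lambda)\to0$ for every $\lambda\in(0,1]$, and
$$E_k\le\max\Big\{\frac1{2e\tau_{k_i}},\,e^{-2i}\Big\}\le\frac{1+o(1)}{2e\,m\,k^{1+\gamma/2}}.$$
All assertions follow from (2). □

## 5 Discussion and Conclusion

For parameters in $(0,2)$, Lemma 3.1(b) gives $E_k\ge1/(e(4k+2))$. Relative to this range, a fixed bound $\Omega$ improves the optimal asymptotic error by the factor $m(\Omega)/2$, and a growing bound improves its order. If the stopping index $k$ is known and all $k$ parameters may reach $\Omega k^\gamma$, where $0<\gamma<2$, Proposition 3.5 gives the constant $\kappa_0$ in place of $\kappa_\gamma$.

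At $\gamma=2$, the optimal order follows from classical Chebyshev ideas [6, 7] and Lemma 3.1(c). Let $\omega_0=1$. For $2^n\le k<2^{n+1}$, use the reciprocal zeros of the Chebyshev polynomial $T_{2^n}(1-2\lambda)$ in increasing order. Their sum is $2\cdot4^n$, so $\omega_k\le2k^2$ for $k\ge1$. With $\lambda=\sin^2\theta$, the double-angle formula gives
$$\sqrt\lambda\,r_{2^n}(\lambda)=2^{-n-1}\cos\theta\sin(2^{n+1}\theta).$$
Thus $E_k\le(k+1)^{-2}$ for all $k\ge1$. The classical minimax value over all polynomials of degree $k$ with $r(0)=1$ is $(2k+1)^{-2}$. We have not determined the best constant for a single sequence at this endpoint.

Our results concern the fully simultaneous iteration in exact arithmetic. The functional $L$ need not decrease at each step, and the increasing order within a block can amplify rounding errors. Stable orderings, as studied for Chebyshev parameters in [7], remain to be developed. On a fixed system, (19) gives a stretched exponential rate. When linear convergence is wanted, the periodic sequences of Corollary 3.6 can be used.

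To conclude, the admissible interval $(0,2)$ for a constant parameter becomes the interval $(0,m(\Omega))$ for the mean of a periodic sequence bounded by $\Omega>2$. Under each bound $\Omega(k+1)^\gamma$ with $0\le\gamma<2$, one sequence preserves the limit of the SART and attains the best worst-case rate available to predetermined sequences, including its leading constant.
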